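\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hbb}{\mathbb{H}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left| #1\right|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}

\title{A short proof of $L^2$-posterior contraction for Gaussian process priors\\
in nonparametric regression with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}

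\begin{document}
\maketitle

\begin{abstract}
Rosa recently obtained contraction rates in the integrated $L^2$ norm for Gaussian
process regression with random design, with no minimal smoothness requirement on the
regression function. That proof combines deviation bounds for kernel ridge regression,
supremum norm bounds on Mercer eigenfunctions and the matrix Bernstein inequality. We
give a one-page proof that needs none of them. The one-dimensional normal updating
formula shows that the integrated posterior risk after $n$ observations is at most a
constant times the empirical posterior risk after $n+1$ observations. The latter is
explicit, and one application of the Cauchy--Schwarz inequality bounds it. The argument
also simplifies the exchangeability method of Mourtada and Rosasco, as it uses no rank
one matrix update, no operator convexity and no passage to the limit from regression
functions in the RKHS. Several assumptions of the original theorem turn out to be
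unnecessary.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This note is about the recovery of a regression function from observations of the
following form.

\begin{model}\label{model}
The data $\Xbb^n=(x_i,y_i)_{i=1}^n$ are independent draws from a distribution $P_0$ on
$\XX\times\RR$, where $\XX$ is a measurable space, and
\[
y_i=f_0(x_i)+\varepsilon_i,\qquad \EE_0[\varepsilon_i\,|\,x_i]=0,\qquad i=1,\ldots,n.
\]
The law of $x_i$ is denoted by $\mu_0$, and $f_0\in L^2(\mu_0)$.
\end{model}

A Gaussian process prior $\Pi$ and a working noise variance $\sigma^2>0$ determine the
posterior distribution
\begin{equation}\label{eq:posterior}
\Pi[df\,|\,\Xbb^n]\propto
\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n(y_i-f(x_i))^2\Big)\,\Pi[df].
\end{equation}
The true errors need not be Gaussian. The distance from $f$ to $f_0$ can be measured in
the integrated norm $\norm{g}_2^2=\int g^2d\mu_0$ or in the empirical norm
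$\norm{g}_n^2=n^{-1}\sum_{i\le n}g(x_i)^2$, which gives two posterior risks,
\begin{equation}\label{eq:risks}
R_n:=\EE_0\int\norm{f-f_0}_2^2\,\Pi[df\,|\,\Xbb^n],\qquad
\widehat R_n:=\EE_0\int\norm{f-f_0}_n^2\,\Pi[df\,|\,\Xbb^n].
\end{equation}

The empirical norm is well understood \cite{GV07,VZ11}, and the difficulty is to reach
the integrated one. Van der Vaart and van Zanten \cite{VZ11} compare the two norms by
Bernstein's inequality, which in dimension $d$ requires smoothness above $d/2$. The main
theorem of Rosa \cite[Theorem 1]{Ros25} removes this restriction. There the posterior
mean is treated by adapting the analysis of kernel ridge regression by Fischer and
Steinwart \cite{FS20}. The posterior variance is treated by a trace computation, a
uniform bound on sums of squared Mercer eigenfunctions and the matrix Bernstein
inequality. More recent bounds on the posterior mean, such as
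\cite[Lemma D.5]{Ohn26} and \cite[Theorem 3.1]{HL26}, also go through the integral
operator and embedding method of \cite{FS20}.

A different line of work replaces concentration by leave-one-out arguments, see
\cite{Zha03}. The work closest to ours is that of Mourtada and Rosasco \cite{MR22}, who
bound the expected risk of ridge regression in a well specified linear model. They add
one design point, apply the Sherman--Morrison formula to the bias and to the variance,
and conclude by exchangeability and Jensen's inequality for operator concave functions.
Their bound carries over to a reproducing kernel Hilbert space (RKHS), and then by a
limiting argument to regression functions in its $L^2$ closure, see
\cite[Chapter 7]{Bac24}. Their Lemma 2 can also be read as a bound on the posterior
variance. Together these facts would prove Rosa's theorem. We have not seen that
deduction written down, but it is the simplest route that we know how to extract from the
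literature. A leave-one-out bound that applies directly to functions outside the RKHS is
stated in \cite[Theorem 5]{MS26}, but its noise term does not tend to zero at the
regularisation level $\sigma^2/n$ dictated by \eqref{eq:posterior}.

We borrow the additional design point and the use of exchangeability from \cite{MR22},
and apply them once, to the posterior distribution itself, before any decomposition of
the risk. If the prior variance of $f(x)$ is at most $\kappa^2$ for every $x$, this gives
\[
R_n\le(1+\kappa^2/\sigma^2)^2\,\widehat R_{n+1}.
\]
The factor is the one that appears in \cite{MR22}, but the proof now concerns a single
real normal variable. What remains is a classical fixed design computation, in which
$f_0$ enters only through its values at the design points. It is therefore irrelevant
whether $f_0$ belongs to the RKHS, and the empirical covariance operator, which both
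earlier methods must compare with its expectation, never appears. Our contribution is
this comparison of the two posterior risks and the resulting proof. We do not claim the
risk bound for the posterior mean as new.

Section \ref{sec:theorem} states the theorem and relates it to \cite{Ros25}. Section
\ref{sec:proof} contains the whole proof. Section \ref{sec:examples} gives two
applications, and Section \ref{sec:discussion} discusses the scope of the method. The
Appendix proves the side results, none of which is used in Section \ref{sec:proof}.

\medskip
\textbf{Notations:} $\abs{a}$ is the Euclidean norm of a vector and $I$ is the identity
matrix. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.
We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ that depends neither on $n$ nor
on the running index or function, and $a\asymp b$ when $a\lesssim b\lesssim a$.

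\section{Gaussian processes}\label{sec:gp}

\subsection{General theorem}\label{sec:theorem}

The setting is that of \cite{FS20,Ros25}. Let $k$ be a measurable kernel on $\XX$ with
separable RKHS $\Hbb$ and
\[
\kappa^2:=\sup_{x\in\XX}k(x,x)<\infty.
\]
Under the prior $\Pi$, $f$ is a jointly measurable centred Gaussian process with
covariance $k$. This is the version of the Gaussian random element with RKHS $\Hbb$ that
gives a meaning to the point values in \eqref{eq:posterior}. The posterior is then the
law of $f$ given observations of the $f(x_i)$ with independent $\NN(0,\sigma^2)$ errors,
so the usual formulas for Gaussian conditioning apply \cite[Section 2.2]{RW06}.

The spectral theorem for the integral operator of $k$ on $L^2(\mu_0)$ provides at most
countably many eigenvalues $s_1\ge s_2\ge\ldots>0$ and eigenfunctions $e_j\in\Hbb$ with
the following properties \cite[Lemma 2.12]{SS12}. The $e_j$ are orthonormal in
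$L^2(\mu_0)$, and the $s_j^{1/2}e_j$ form an orthonormal basis of the orthogonal
complement in $\Hbb$ of $\{h\in\Hbb:\norm{h}_2=0\}$. The members of a countable
orthonormal basis of the latter space all vanish outside one $\mu_0$-null set. Hence
Parseval's identity in $\Hbb$ gives
\begin{equation}\label{eq:mercer}
k(x,x')=\sum_j s_je_j(x)e_j(x')\qquad\text{for all $x,x'$ outside a $\mu_0$-null set.}
\end{equation}

\begin{assumption}\label{as:evd}
There are $c>0$ and $0<p<1$ such that $s_j\le c\,j^{-1/p}$ for all $j$.
\end{assumption}

\begin{assumption}\label{as:src}
We have $f_0=\sum_j\theta_je_j$ in $L^2(\mu_0)$, with
$B^2:=\sum_js_j^{-\beta}\theta_j^2<\infty$ for some $0<\beta\le1$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is $\sigma_0<\infty$ such that $\EE_0[\varepsilon_1^2\,|\,x_1]\le\sigma_0^2$
almost surely.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:evd}, \ref{as:src} and \ref{as:noise}, for all $\sigma>0$ and
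$n\ge1$, with $\lambda:=\sigma^2/(n+1)$,
\begin{equation}\label{eq:main}
R_n\le\Big(1+\frac{\kappa^2}{\sigma^2}\Big)^2
\left\{B^2\lambda^\beta+\Big(1+\frac{\sigma_0^2}{\sigma^2}\Big)
\frac{c^p}{1-p}\,\lambda^{1-p}\right\}.
\end{equation}
In particular, if $\beta+p\le1$, then for every sequence $M_n\to\infty$,
\begin{equation}\label{eq:contraction}
\EE_0\,\Pi\big[\norm{f-f_0}_2>M_nn^{-\beta/2}\,\big|\,\Xbb^n\big]\to0.
\end{equation}
\end{theorem}

Statement \eqref{eq:contraction} is the conclusion of \cite[Theorem 1]{Ros25}, and both
parameter regimes of that theorem include the condition $\beta+p\le1$. That theorem also
assumes a matching lower bound on $s_j$, boundedness of $f_0$, and a continuous embedding
into $L^\infty(\mu_0)$ of the power space
$\Hbb^\tau_{\mu_0}=\{\sum_ja_js_j^{\tau/2}e_j:a\in\ell^2\}$ for a suitable $\tau<1$. We
need none of these three conditions. Its noise assumption is taken from \cite{FS20},
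where it reads
\begin{equation}\label{eq:mom}
\int\abs{y-f_0(x)}^mP_0(dy\,|\,x)\le\tfrac12\,m!\,\sigma_0^2L^{m-2}
\qquad\text{for all $m\ge2$ and $\mu_0$-almost all $x$,}
\end{equation}
for some $\sigma_0,L>0$. Assumption \ref{as:noise} is the case $m=2$. Theorem
\ref{thm:main} therefore contains Rosa's theorem.

One point of reading deserves mention. Assumption 4 of \cite{Ros25} keeps the quantifier
over $x$ from \eqref{eq:mom}, but the integral is printed against the joint law
$P_0(dx\,dy)$. It could thus be understood as the weaker condition
\begin{equation}\label{eq:jointmom}
\EE_0\abs{\varepsilon_1}^m\le\tfrac12\,m!\,\sigma_0^2L^{m-2}\qquad\text{for all }m\ge2.
\end{equation}
Our proof covers this reading too, except on the boundary $\beta+p=1$, where it would
make the theorem false. The details are in Section \ref{app:moments}.

\begin{proposition}\label{prop:joint}
Replace the noise assumption by \eqref{eq:jointmom}.
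\begin{enumerate}
\item If Assumptions \ref{as:evd} and \ref{as:src} hold with $\beta+p<1$, then
$R_n\lesssim n^{-\beta}$ and \eqref{eq:contraction} holds.
\item There is an example with $\beta+p=1$ in which all the other hypotheses of
\cite[Theorem 1]{Ros25} hold and \eqref{eq:contraction} fails.
\end{enumerate}
\end{proposition}

\subsection{Reduction to the empirical norm and proof of the theorem}\label{sec:proof}

The reduction uses none of Assumptions \ref{as:evd}, \ref{as:src} and \ref{as:noise}.

\begin{lemma}\label{lem:transfer}
For every $n\ge1$ we have $R_n\le(1+\kappa^2/\sigma^2)^2\,\widehat R_{n+1}$.
\end{lemma}

\begin{proof}
Fix $\Xbb^{n+1}$ and put $Z:=f(x_{n+1})-f_0(x_{n+1})$. Under $\Pi[\,\cdot\,|\,\Xbb^n]$
the variable $Z$ has a normal law $\NN(b,v)$, where $b$ and $v$ depend only on
$(\Xbb^n,x_{n+1})$. Gaussian conditioning does not increase variances, so $v\le\kappa^2$.
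Since $x_{n+1}\sim\mu_0$ is independent of $\Xbb^n$, Tonelli's theorem gives
$R_n=\EE_0[b^2+v]$.

The last observation multiplies the posterior by
$\exp(-(\varepsilon_{n+1}-Z)^2/2\sigma^2)$, a factor that depends on $f$ only through
$Z$. By the one-dimensional normal updating formula, under
$\Pi[\,\cdot\,|\,\Xbb^{n+1}]$,
\[
Z\sim\NN\big(qb+(1-q)\varepsilon_{n+1},\ qv\big),\qquad
q:=\frac{\sigma^2}{\sigma^2+v}\in\Big[\frac{\sigma^2}{\sigma^2+\kappa^2},\,1\Big].
\]
This posterior is a symmetric function of $n+1$ i.i.d.\ pairs, so all the design points
contribute equally to $\widehat R_{n+1}$. As $\varepsilon_{n+1}$ is centred given
$(\Xbb^n,x_{n+1})$, we obtain
\[
\widehat R_{n+1}=\EE_0\big[(qb+(1-q)\varepsilon_{n+1})^2+qv\big]
\ge\EE_0\big[q^2b^2+qv\big]
\ge\Big(\frac{\sigma^2}{\sigma^2+\kappa^2}\Big)^2R_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N=n+1$. For a function $g$ write $\mathbf g=(g(x_i))_{i\le N}$, and write
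$\mathbf y$ and $\beps$ for the vectors of responses and errors. Put
\[
K:=(k(x_i,x_l))_{i,l\le N},\qquad G:=(I+\sigma^{-2}K)^{-1},\qquad
Q(g):=N^{-1}\,\EE_0[\mathbf g^TG\mathbf g].
\]

\emph{The empirical risk.} The posterior law of $\mathbf f$ given $\Xbb^N$ is
$\NN\big((I-G)\mathbf y,\ \sigma^2(I-G)\big)$, and its mean differs from $\mathbf f_0$
by $-G\mathbf f_0+(I-G)\beps$. Given the design, the errors are independent and centred,
with variances at most $\sigma_0^2$. Since $0\preceq G\preceq I$, we have
$G^2\preceq G$ and $(I-G)^2\preceq I-G$. Thus
\begin{equation}\label{eq:empirical}
\begin{aligned}
N\widehat R_N&=\EE_0\big[\abs{G\mathbf f_0}^2+\abs{(I-G)\beps}^2+\sigma^2\Tr(I-G)\big]\\
&\le NQ(f_0)+(\sigma_0^2+\sigma^2)\,\EE_0\Tr(I-G).
\end{aligned}
\end{equation}
By \eqref{eq:mercer},
$\sigma^2\Tr(I-G)=\Tr(GK)=\sum_js_j\,\mathbf e_j^TG\mathbf e_j$ almost surely. Therefore
\begin{equation}\label{eq:Qsum}
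\widehat R_N\le Q(f_0)+\Big(1+\frac{\sigma_0^2}{\sigma^2}\Big)\sum_js_jQ(e_j).
\end{equation}

\emph{A bound on $Q$.} For all $g\in L^2(\mu_0)$ and $h\in\Hbb$,
\begin{equation}\label{eq:Q}
Q(g)\le\norm{g-h}_2^2+\lambda\norm{h}_\Hbb^2.
\end{equation}
This comes from the classical formula for the minimum of the ridge criterion (see e.g.\
\cite{ZK13}), and we prove it directly. Let $a=G\mathbf g$ and
$u=\sum_ia_ik(\cdot,x_i)$. Then $\mathbf g=a+\sigma^{-2}Ka$, so
$\mathbf g^TG\mathbf g=a^T\mathbf g=\abs a^2+\sigma^{-2}\norm u_\Hbb^2$. By the
reproducing property and the Cauchy--Schwarz inequality,
\[
\mathbf g^TG\mathbf g=a^T(\mathbf g-\mathbf h)+\inner{u,h}_\Hbb
\le(\mathbf g^TG\mathbf g)^{1/2}
\big(\abs{\mathbf g-\mathbf h}^2+\sigma^2\norm h_\Hbb^2\big)^{1/2}.
\]
Hence $\mathbf g^TG\mathbf g\le\abs{\mathbf g-\mathbf h}^2+\sigma^2\norm h_\Hbb^2$.
Taking expectations and dividing by $N$ gives \eqref{eq:Q}.

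\emph{Conclusion.} For $g=e_j$, the choices $h=0$ and $h=e_j$ in \eqref{eq:Q} give
$s_jQ(e_j)\le\min(s_j,\lambda)$. Lemma \ref{lem:transfer} and \eqref{eq:Qsum} now yield,
under Assumption \ref{as:noise} alone,
\begin{equation}\label{eq:oracle}
R_n\le\Big(1+\frac{\kappa^2}{\sigma^2}\Big)^2
\bigg\{\inf_{h\in\Hbb}\big(\norm{f_0-h}_2^2+\lambda\norm h_\Hbb^2\big)
+\Big(1+\frac{\sigma_0^2}{\sigma^2}\Big)\sum_j\min(s_j,\lambda)\bigg\}.
\end{equation}
By Assumption \ref{as:src}, the choice $h=\sum_{s_j>\lambda}\theta_je_j$ bounds the
infimum by $\sum_j\theta_j^2\min(1,\lambda/s_j)\le B^2\lambda^\beta$. By Assumption
\ref{as:evd},
\[
\sum_j\min(s_j,\lambda)\le\int_0^\infty\min(c\,t^{-1/p},\lambda)\,dt
=\frac{c^p}{1-p}\,\lambda^{1-p}.
\]
This proves \eqref{eq:main}. If $\beta+p\le1$, then $R_n\lesssim n^{-\beta}$, and
\eqref{eq:contraction} follows from Markov's inequality.
\end{proof}

\subsection{Examples}\label{sec:examples}

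Both statements below follow from \eqref{eq:oracle} and are proved in Section
\ref{app:examples}. The first gives the rates of \cite[Corollaries 1.1 and 1.2]{Ros25},
which cover Mat\'ern processes. It needs neither a bounded $f_0$ nor a lower bound on the
design density.

\begin{corollary}\label{cor:sobolev}
Let $(\XX,\mu)$ be a bounded connected open subset of $\RR^d$ with smooth boundary and
Lebesgue measure, or a compact Dirichlet space of dimension $d$ in the sense of
\cite[Assumption 5]{Ros25}. Let $k$ be as in Section \ref{sec:theorem}, with $\Hbb$ equal
to the Sobolev space $H^{\alpha+d/2}(\XX)$ up to equivalence of norms, for some
$\alpha>0$. Suppose that $\mu_0$ has a bounded density with respect to $\mu$, that
$f_0\in H^s(\XX)$ for some $s>0$, and that Assumption \ref{as:noise} holds. Then
\[
R_n\lesssim n^{-2\min(s,\alpha)/(2\alpha+d)}.
\]
\end{corollary}

The second expresses the risk through the $L^2(\mu_0)$ version of the concentration
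function used in \cite{VZ11},
\[
\varphi(\delta):=\inf\big\{\norm h_\Hbb^2:h\in\Hbb,\ \norm{h-f_0}_2\le\delta\big\}
-\ln\Pi\big[\norm f_2\le\delta\big].
\]

\begin{corollary}\label{cor:concentration}
Under Assumption \ref{as:noise}, for all $n\ge1$ and $\delta>0$,
\[
R_n\le4\Big(1+\frac{\kappa^2}{\sigma^2}\Big)^2\Big(1+\frac{\sigma_0^2}{\sigma^2}\Big)
\Big(\delta^2+\frac{\sigma^2\varphi(\delta)}{n+1}\Big).
\]
\end{corollary}

So $\varphi(\delta_n)\le n\delta_n^2$ implies $R_n\lesssim\delta_n^2$. Since $\varphi$ is
at most its supremum norm counterpart, the known estimates for the latter apply
unchanged. The constant involves the kernel only through $\kappa$. The corollary
therefore applies to squared exponential kernels with any deterministic sequence of
length scales.

\section{Discussion}\label{sec:discussion}

Contraction of a Gaussian process posterior in the integrated norm does not require the
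empirical and integrated norms to be comparable on any class of functions. It is enough
that one observation cannot reduce the expected posterior loss at its own design point by
more than a constant factor, and a bounded prior variance guarantees this.

The method has two limits. It bounds an expectation, so the left side of
\eqref{eq:contraction} is only shown to be $O(M_n^{-2})$. This suffices for the theorem,
but the approach of \cite{FS20} also gives exponential deviation bounds for the posterior
mean. Moreover, Lemma \ref{lem:transfer} uses the normality of the posterior marginals.
It therefore does not replace the separate results of \cite[Section 3]{Ros25} on
non-Gaussian random series and hierarchical priors.

\section{Appendix}

\subsection{Proofs of Section \ref{sec:theorem}}\label{app:moments}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
1. Assumption \ref{as:noise} was used only in \eqref{eq:empirical}. Let
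$w(x)=\EE_0[\varepsilon_1^2\,|\,x_1=x]$. The diagonal entries of $(I-G)^2$ lie in
$[0,1]$, so for every $t>0$,
\[
\EE_0\abs{(I-G)\beps}^2=\EE_0\sum_{i\le N}w(x_i)\big((I-G)^2\big)_{ii}
\le t\,\EE_0\Tr(I-G)+N\int_{\{w>t\}}w\,d\mu_0.
\]
For every integer $m\ge1$ the last integral is at most
$t^{-m}\int w^{m+1}d\mu_0\le t^{-m}\EE_0\abs{\varepsilon_1}^{2m+2}$, by Jensen's
inequality. The rest of the proof of Theorem \ref{thm:main} is unchanged and gives
\[
R_n\lesssim n^{-\beta}+(1+t)\,n^{p-1}+t^{-m},
\]
with a constant independent of $t$. Take $t=n^{1-p-\beta}$ and a fixed
$m\ge\beta/(1-p-\beta)$.

\smallskip
2. Let $\XX=\{1,2,\ldots\}$ and $\mu_0(\{j\})=\gamma j^{-2}$, where $\gamma=6/\pi^2$. Let
$k(j,j)=j^{-2}$ and $k(i,j)=0$ for $i\ne j$. Then
$e_j=\gamma^{-1/2}j\,\mathbf 1_{\{j\}}$ and $s_j=\gamma j^{-4}$, so both eigenvalue
bounds hold with $p=1/4$. Since $s_j^{1/4}e_j=\gamma^{-1/4}\mathbf 1_{\{j\}}$, the
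embedding into $L^\infty(\mu_0)$ holds with $\tau=1/2$. Given $x=j$, let
$y\sim\NN(0,1+\ln j)$. Then $f_0=0$ and we may take $\beta=3/4$, which places us in the
regime $0<p<\tau<\beta<\beta+p\le1$ of \cite[Theorem 1]{Ros25}. Moreover
\[
\EE_0\,e^{\abs{\varepsilon_1}}\le2\gamma\sum_jj^{-2}e^{(1+\ln j)/2}<\infty,
\]
so \eqref{eq:jointmom} holds with $L=1$ and
$\sigma_0^2=2\,\EE_0\,e^{\abs{\varepsilon_1}}$.

Fix any $\sigma>0$. Let $J=\lceil n^{1/4}\rceil$ and let $n_j$ be the number of design
points equal to $j$. For $J<j\le2J$ we have $\EE_0n_j\asymp n^{1/2}\asymp j^2$. By
Chebyshev's inequality and a union bound, the event $A$ that
$\abs{n_j-\EE_0n_j}\le\frac12\EE_0n_j$ for all these $j$ has probability
$1-O(n^{-1/4})$.

Draw the data from $P_0$ and then $f$ from the posterior. Given the design, the $f(j)$ are
independent centred normal variables. The variance of $f(j)$ is at least that of its
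posterior mean $(n_j+\sigma^2j^2)^{-1}\sum_{i:x_i=j}y_i$, which on $A$ is
\[
\frac{n_j(1+\ln j)}{(n_j+\sigma^2j^2)^2}\gtrsim n^{-1/2}\ln n,\qquad J<j\le2J.
\]
Hence, on $A$,
\[
\norm{f-f_0}_2^2\ge\sum_{J<j\le2J}\gamma j^{-2}f(j)^2\gtrsim\frac{\ln n}{n}\,W,
\]
where $W$ has the $\chi^2_J$ law given the design. With probability tending to one,
$A$ occurs and $W\ge J/2$, and then $\norm{f-f_0}_2^2\gtrsim n^{-3/4}\ln n$. For
$M_n=(\ln n)^{1/4}$, the left side of \eqref{eq:contraction} therefore tends to $1$.
\end{proof}

\subsection{Proofs of Section \ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Corollary \ref{cor:sobolev}]
We may assume $s\le\alpha$. Put $p=d/(2\alpha+d)$ and $\beta=2s/(2\alpha+d)$, so that
$\beta+p\le1$. In both settings there are an orthonormal basis $(u_j)$ of $L^2(\mu)$ and
a nonincreasing sequence $0<r_j\lesssim j^{-1/p}$ such that
\[
\norm g_{H^{\alpha+d/2}(\XX)}^2\asymp\sum_jr_j^{-1}\inner{g,u_j}_{L^2(\mu)}^2,\qquad
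\norm g_{H^s(\XX)}^2\asymp\sum_jr_j^{-\beta}\inner{g,u_j}_{L^2(\mu)}^2.
\]
For a domain, this is the description of the eigenvalues and power spaces of a Sobolev
RKHS in \cite[Section 4]{FS20}, applied to the uniform distribution. For a Dirichlet
space, the two formulas are the definition of the Sobolev norms, with
$r_j=(1+\ell_j)^{-\alpha-d/2}$, where $(\ell_j,u_j)$ are the eigenpairs of the underlying
operator in nondecreasing order. Integrating the heat kernel bound along the diagonal
gives $\sum_ie^{-t\ell_i}\lesssim t^{-d/2}$ for $0<t\le1$. The choice $t=1/(1+\ell_j)$
yields $j\lesssim(1+\ell_j)^{d/2}$, that is, $r_j\lesssim j^{-1/p}$.

The design density is bounded, so $\norm\cdot_2\lesssim\norm\cdot_{L^2(\mu)}$. The choice
$h=\sum_{r_j>\lambda}\inner{f_0,u_j}_{L^2(\mu)}u_j$ then shows that the infimum in
\eqref{eq:oracle} is $\lesssim\lambda^\beta$. The functions $h\in\Hbb$ that are
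orthogonal in $L^2(\mu)$ to $u_1,\ldots,u_{j-1}$ form a subspace of codimension at most
$j-1$, on which $\norm h_2^2\lesssim r_j\norm h_\Hbb^2$. The min-max principle gives
$s_j\lesssim r_j\lesssim j^{-1/p}$, so the sum in \eqref{eq:oracle} is
$\lesssim\lambda^{1-p}$. Thus $R_n\lesssim n^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:concentration}]
Under the prior, $\norm f_2^2$ has the law of $\sum_js_jZ_j^2$, where the $Z_j$ are
independent standard normal variables. Hence
\[
e^{-\delta^2/2\lambda}\,\Pi\big[\norm f_2\le\delta\big]
\le\int e^{-\norm f_2^2/2\lambda}\,\Pi[df]=\prod_j(1+s_j/\lambda)^{-1/2}.
\]
Since $\min(t,1)\le2\ln(1+t)$ for $t\ge0$, taking logarithms gives
\[
\sum_j\min(s_j,\lambda)\le2\lambda\sum_j\ln(1+s_j/\lambda)
\le2\delta^2-4\lambda\ln\Pi\big[\norm f_2\le\delta\big].
\]
Insert this in \eqref{eq:oracle}, and restrict the infimum there to the functions $h$
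with $\norm{h-f_0}_2\le\delta$.
\end{proof}

\end{document}
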